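# Conformal Risk Control for Coherent Risk Measures: Optimal Rates and the Price of Exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal risk control uses $n$ calibration points to keep the expected loss of a predictor below a prescribed level, and it misses that level by only $O(1/n)$. We determine what the same guarantee costs when the expectation is replaced by a risk-averse functional. For independent data and every spectral risk measure, we find the optimal rate up to constant factors, as an explicit expression in the fundamental function. The rate $1/n$ belongs to the expectation alone. The conditional value at risk has rate $\sqrt{\log n/n}$, and no rule can remove the logarithm. For a general law invariant coherent risk measure, the fundamental function determines the rate up to a factor $\sqrt{\log n}$. If the data are only exchangeable, the cost need not vanish. We compute it exactly for the conditional value at risk and up to constants for every spectral risk measure.

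## 1 Introduction

A trained predictor usually comes with a threshold which trades usefulness against safety, such as the size of a prediction set or the strictness of a content filter. Conformal risk control (Angelopoulos et al., 2024) sets this threshold from $n$ calibration points. Whatever the distribution, the expected loss on a new point is at most a target $\alpha$. Under a continuity assumption it is also at least $\alpha-2/(n+1)$, so almost none of the allowed risk is left unused.

Where safety matters, the average loss is often less relevant than the large losses. One then wants the same guarantee for the conditional value at risk (CVaR), a spectral risk measure or a distributionally robust risk. How much of the allowed risk must now be given up?

### 1.1 Validity and Conservatism

Several extensions are known. Yeh et al. (2025) control optimized certainty equivalents, including CVaR, by fixing the auxiliary parameter in their variational formula. Eom and Ersal (2026) develop a conformal method for spectral risk measures. Another line of work asks for control with high probability over the calibration data (Bates et al., 2021). It reaches spectral risk measures through confidence bands (Snell et al., 2023) or, asymptotically, through L-statistics (Chen et al., 2025). These works construct valid procedures. To our knowledge, the least possible conservatism of a marginally valid procedure has been open for every spectral risk measure other than the expectation.

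The difficulty is that the law of the test loss is a mixture over calibration sets. The expectation of a mixture is the average of the expectations, but the risk of a mixture can exceed the risk of each component. For the same reason, a guarantee which holds conditionally on a parameter tuned with held-out data need not hold marginally.

The qualitative question of which functionals are compatible with conformal risk control is the subject of a recent preprint (arXiv:2612.14483). We have not been able to consult its full text, and we claim no priority on that question or on the elementary Proposition 9. Our concern is with optimal rates and constants, over all rules.

### 1.2 Contributions

Our main result is the optimal rate for every spectral risk measure under independence (Theorems 7 and 8). It is attained by an explicit rule with a finite-sample guarantee. For general coherent risk measures we obtain the rate up to a factor $\sqrt{\log n}$ (Theorem 5), and we close this gap for $\chi^2$ and Kullback–Leibler balls. Under exchangeability, we compute how much of the allowed risk is lost even with unlimited data (Theorem 10).

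The main tool is the fundamental function, which records the risk of indicator losses. Its use for comparing coherent risk measures was developed by Fröhlich and Williamson (2024), building on the theory of rearrangement invariant spaces (Bennett and Sharpley, 1988).

## 2 Coherent Risk Measures

### 2.1 Kusuoka Sets and the Fundamental Function

Let $R$ be a law invariant coherent risk measure on the bounded random variables of an atomless probability space. Thus $R$ is monotone, subadditive, positively homogeneous and translation equivariant, and it depends only on the law of its argument.

We use the representation of Kusuoka (2001); see also Jouini et al. (2006). There is a set $\mathcal Z$ of concave nondecreasing functions on $[0,1]$, with $Z(0)=0$ and $Z(1)=1$, such that for $0\le X\le1$,
$$R(X)=\sup_{Z\in\mathcal Z}\int_0^1 Z(S_X(x))\,dx,\qquad S_X(x):=\Pr(X>x). \tag{1}$$
A standard consequence is that, for every $\sigma$-algebra $\mathcal G$,
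$$R(\mathbb E[X\mid\mathcal G])\le R(X). \tag{2}$$

The *fundamental function* $\phi(t):=\sup_{Z\in\mathcal Z}Z(t)$ is the risk of an indicator of probability $t$. We assume throughout that $\phi(0+)=0$. Then $\phi$ and all $Z\in\mathcal Z$ are continuous, and $\phi(t)/t$ is nonincreasing.

The risk measure is *spectral* if we can take $\mathcal Z=\{\phi\}$. It is then additive on comonotone variables. The expectation has $\phi(t)=t$. The measure $\mathrm{CVaR}_\tau$ averages the worst $\tau$-fraction of losses and has $\phi(t)=\min\{1,t/\tau\}$.

### 2.2 The Modulus

Define
$$\omega(h):=\max_{0<t\le1}\ \phi(t)\min\{1,h/\sqrt t\},\qquad h\ge 0.$$
This function is continuous, nondecreasing and at most $1$. It satisfies $\omega(zh)\le\max\{1,z\}\,\omega(h)$, and $\omega(h)\ge\phi(h^2)$ for $h\le1$.

**Lemma 1.** *For $Z\in\mathcal Z$ and $u,v\in[0,1]$, we have $|Z(u)-Z(v)|\le2\omega(|\sqrt u-\sqrt v|)$.*

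**Proof.** Let $u>v$. Concavity gives $Z(v)\ge(v/u)Z(u)$. Hence
$$Z(u)-Z(v)\le\phi(u)\frac{u-v}{u}\le\phi(u)\min\Big\{1,\frac{2(\sqrt u-\sqrt v)}{\sqrt u}\Big\}.\qquad\blacksquare$$

So one modulus controls estimation for all risk measures with a given fundamental function. For divergence balls, related estimation rates are due to Duchi and Namkoong (2021) and Li (2026).

**Lemma 2.** *Let $\hat R$ be the risk of the empirical law of $n$ independent copies of $X\in[0,1]$. For $u\ge1$,*
$$\Pr\big(|\hat R-R(X)|>8\omega(\sqrt{u/n})\big)\le e^{-3u}.$$

**Proof.** Let $\hat S$ be the empirical survival function. Put $D(x):=|\hat S(x)^{1/2}-S_X(x)^{1/2}|$ and $\bar D:=\int_0^1D(x)\,dx$.

The binary relative entropy satisfies $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$. Chernoff's bound therefore gives $\Pr(D(x)\ge d)\le2e^{-nd^2}$ (Okamoto, 1959). Integrating, $\mathbb E e^{nD(x)^2/2}\le3$, and Jensen's inequality gives the same bound for $\bar D$.

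With $h:=\sqrt{u/n}$, it follows that $\Pr(\bar D>3h)\le3e^{-9u/2}\le e^{-3u}$. Finally, by (1) and Lemma 1,
$$|\hat R-R(X)|\le2\int_0^1\omega(D(x))\,dx\le2\omega(h)(1+\bar D/h).\qquad\blacksquare$$

## 3 Calibration Rules

### 3.1 Deficit and Bias

A *loss curve* is a nonincreasing right-continuous function $L:[0,1]\to[0,1]$ with $L(1)=0$. Larger thresholds are thus safer. An *instance* is the law of a random loss curve. We write $S_\lambda$ for the survival function of $L(\lambda)$ and put $r(\lambda):=R(L(\lambda))$. By (1) and monotone convergence, $r$ is right-continuous. An instance is *regular* if $L(0)=1$ almost surely and $r$ is continuous.

Fix $\alpha\in(0,1)$ and $n\ge3$, and put $\gamma:=\alpha(1-\alpha)/2$. A *rule* maps $L_1,\dots,L_n$, and possibly independent randomness, to a threshold $\hat\lambda$. It is *valid* if
$$R(L_{n+1}(\hat\lambda))\le\alpha \tag{3}$$
whenever $L_1,\dots,L_{n+1}$ are i.i.d., whether or not the instance is regular. The risk in (3) is taken over all the randomness.

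We measure conservatism by the optimal *deficit* and the optimal *bias*,
$$\Delta_n:=\inf_{\text{valid}}\ \sup_{\text{regular}}\ \mathbb E(\alpha-r(\hat\lambda))_+,\qquad B_n:=\inf_{\text{valid}}\ \sup_{\text{regular}}\ \big(\alpha-\mathbb E\,r(\hat\lambda)\big).$$
The bias allows overshoots to cancel undershoots, so $B_n\le\Delta_n$. For the expectation, Angelopoulos et al. (2024, Theorems 1 and 2) show that $B_n\le2/(n+1)$.

For spectral $R$, the *mixing gap*
$$G:=R(L_{n+1}(\hat\lambda))-\mathbb E\,r(\hat\lambda)=\int_0^1\big[\phi(\mathbb ES_{\hat\lambda}(x))-\mathbb E\phi(S_{\hat\lambda}(x))\big]dx \tag{4}$$
is nonnegative by Jensen's inequality. A valid rule therefore satisfies
$$0\le G\le\alpha-\mathbb E\,r(\hat\lambda). \tag{5}$$
In particular, a bound on its bias also bounds the slack in (3).

### 3.2 The Plug-in Rule

Let $\hat r(\lambda)$ be the risk of the empirical law of $L_1(\lambda),\dots,L_n(\lambda)$. For $\beta\ge0$, define
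$$\hat\lambda_\beta:=\min\{\lambda:\hat r(\lambda)\le\beta\},\qquad\lambda(\beta):=\min\{\lambda:r(\lambda)\le\beta\}.$$
For $\beta<0$, put $\hat\lambda_\beta:=1$, which is always valid.

**Lemma 3.** *Let $\beta\in[0,1]$ and $u\ge1$. For every instance and every $y\ge\beta+8\omega(\sqrt{u/n})$,*
$$\Pr(\hat\lambda_\beta<\lambda(y))\le e^{-3u}.$$
*For every regular instance, $\mathbb E(\beta-r(\hat\lambda_\beta))_+\le9\omega(n^{-1/2})$.*

**Proof.** If $\lambda<\lambda(y)$, then $r(\lambda)>y$, while $\hat\lambda_\beta\le\lambda$ implies $\hat r(\lambda)\le\beta$. Apply Lemma 2 and let $\lambda\uparrow\lambda(y)$.

For the second claim, let $\varepsilon:=8\omega(n^{-1/2})$ and $z\ge1$. If $\beta-z\varepsilon\ge0$, choose $\lambda$ with $r(\lambda)=\beta-z\varepsilon$. By Lemma 2 with $u=z^2$, we have $\hat\lambda_\beta\le\lambda$ with probability at least $1-e^{-3z^2}$. Thus $\Pr(\beta-r(\hat\lambda_\beta)>z\varepsilon)\le e^{-3z^2}$, which also holds trivially if $\beta-z\varepsilon<0$. Integrate over $z$. $\blacksquare$

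### 3.3 An Obstruction

A rule which is not too conservative must occasionally mistake a harmful instance for a benign one. The next lemma turns the effect of this mistake on the marginal risk into a lower bound. It is a variant of Le Cam's two-point method.

**Lemma 4.** *Let $P$ and $Q$ be two laws of a pair $0\le X_0\le X_1\le1$, with $n\,\mathrm{KL}(P\|Q)\le K$. Let $0<q\le e^{-2K}/4$. Using an independent coin, let $M$ equal $X_1$ with probability $q$ and $X_0$ otherwise. Suppose that*
$$\delta:=R_Q(M)-\max\{R_P(X_1),R_Q(X_0)\}>0.$$
*Then every valid rule has deficit at least $\gamma\delta/4$ on one of two regular instances.*

**Proof.** Put $Y_i:=\alpha+\gamma(X_i-R_Q(M)+\delta/2)\in[\alpha-\gamma,\alpha+\gamma]$. Let $L$ interpolate linearly between the values $1,Y_1,Y_0,0$ at $\lambda=0,\frac13,\frac23,1$. This gives a regular instance under each of $P$ and $Q$. Suppose that a valid rule has deficit at most $D<\gamma\delta/4$ on both.

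Under $P$ we have $r(\frac13)\le\alpha-\gamma\delta/2$. By Markov's inequality, $\hat\lambda\le\frac13$ with probability at least $\frac12$. Data processing and the inequality $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$ show that this event has probability at least $q$ under $Q$.

Now work under $Q$. Using additional randomness, choose an event $A\subseteq\{\hat\lambda\le\frac13\}$ of probability $q$ which is independent of the test curve. Let $s:=\min\{1,3(1-\hat\lambda)\}$. Since $R_Q(Y_0)\le\alpha$, we have $(\alpha-r(\hat\lambda))_+\ge\alpha(1-s)$. Hence $\bar s:=\mathbb E[s\mid A^c]$ satisfies $1-\bar s\le4D/(3\alpha)$.

The test loss is at least $1_AY_1+1_{A^c}\,sY_0$, where $(Y_0,Y_1)$ belongs to the test curve. Conditioning on $(1_A,Y_0,Y_1)$ and applying (2) gives
$$\alpha\ge R(1_AY_1+1_{A^c}\,\bar sY_0)\ge\bar s\,(\alpha+\gamma\delta/2)\ge\alpha+\gamma\delta/2-2D>\alpha,$$
a contradiction. $\blacksquare$

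## 4 Independent Data

### 4.1 General Coherent Risk Measures

**Theorem 5.** *The plug-in rule with $\beta=\alpha-9\omega(\sqrt{\ln n/n})$ is valid. There is a universal $c>0$ such that*
$$c\gamma\,\omega(\sqrt{1/n})\le\Delta_n\le18\,\omega(\sqrt{\ln n/n}).$$

**Proof.** We may assume $\beta\ge0$ for the upper bound. Let $y:=\beta+8\omega(\sqrt{\ln n/n})$. Lemma 3 gives $\mathbb ES_{\hat\lambda}\le S_{\lambda(y)}+1/n$. Each $Z\in\mathcal Z$ is subadditive, so the marginal risk is at most $y+\phi(1/n)\le\alpha$. The second part of Lemma 3 bounds the deficit.

For the lower bound, let $h:=n^{-1/2}/4$ and let $t$ attain $\omega(h)$. Divide $[0,t/2]$ into $\lceil\sqrt t/h\rceil$ intervals $[p,p']$ with $\sqrt{p'}-\sqrt p\le h$. One of them has $w:=\phi(p')-\phi(p)\ge\omega(h)/4$.

Let $2X_0$ be Bernoulli with parameter $p$ under $P$ and $p'$ under $Q$, and let $X_1:=X_0+w/2$. Then
$$\mathrm{KL}(P\|Q)\le\chi^2(P\|Q)\le2(p'-p)^2/p'\le8h^2,$$
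so Lemma 4 applies with $q=1/(4e)$. We have $R_P(X_1)=R_Q(X_0)$, and (2) gives $\delta\ge qw/2$. $\blacksquare$

The logarithm in the upper bound comes from making an overshoot very unlikely. This can be necessary, even though (3) is only a marginal guarantee.

**Proposition 6.** *Suppose that $\phi(\tau)=1$ for some $\tau<1$, and that $1-\phi(t)\ge\sigma(\tau-t)$ on $[0,\tau]$ for some $\sigma>0$. Then $\Delta_n\ge c\sqrt{\ln n/n}$ for large $n$, where $c>0$ depends on $\alpha,\tau,\sigma$.*

**Proof.** Each $Z\in\mathcal Z$ satisfies $Z(t)\ge Z(\tau)\min\{1,t/\tau\}$. Hence $R\ge\mathrm{CVaR}_\tau$, a case of the Marcinkiewicz lower bound (Fröhlich and Williamson, 2024, Section 4).

Let $k:=\sigma\tau/2$ and $\eta:=c'\sqrt{\ln n/n}$. Let $X_0$ be Bernoulli with parameter $\tau-\eta/k$ under $P$ and $\tau-\eta$ under $Q$. Put $X_1:=1-k+kX_0$. Then $R_P(X_1)$ and $R_Q(X_0)$ are both at most $1-\sigma\eta$.

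For small $c'$ and large $n$, we have $n\,\mathrm{KL}(P\|Q)\le\frac18\ln n$. We may thus take $q=n^{-1/4}/4$, and then $Q(M=1-k)\ge\eta$. Consequently,
$$R_Q(M)\ge\mathrm{CVaR}_\tau(M)=1-k\eta/\tau=1-\sigma\eta/2.$$
Apply Lemma 4. $\blacksquare$

### 4.2 Spectral Risk Measures

For spectral risk measures we can say exactly how unlikely an overshoot must be. Let $I=[a,b]\subseteq[0,1]$ have positive *mass* $m(I):=\phi(b)-\phi(a)$. Its *median* $\mu$ is defined by $\phi(\mu)=\phi(a)+m(I)/2$, and its *skew* is
$$\ell(I):=\log_2\frac{b-a}{\mu-a}\ \ge1.$$
The skew is a local version of the dilation function of $\phi$ (cf. Bennett and Sharpley, 1988).

To interpret it, suppose that an overshoot raises the probability of a loss from $a$ to $b$. If the overshoot occurs with probability only $2^{-\ell(I)}$, it already does half of its full damage to the marginal risk. Ruling out events this rare requires a margin of order $\omega(\sqrt{\ell(I)/n})$. Simply accepting the damage costs $m(I)$. This leads to
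$$\Theta_n:=\sup_I\ \min\Big\{m(I),\ \omega\big(\sqrt{\ell(I)/n}\big)\Big\}.$$

We always have
$$\omega(\sqrt{1/n})\le\Theta_n\le2\omega(\sqrt{\ln n/n}). \tag{6}$$
For the first inequality, take $I=[0,1]$. For the second, either $\mu-a\le1/n$, in which case $m(I)\le2\phi(1/n)$, or $\ell(I)\le\log_2n$.

**Theorem 7.** *Let $R$ be spectral. The plug-in rule with $\beta=\alpha-15\Theta_n$ is valid. There is a universal $c>0$ such that*
$$c\gamma\,\Theta_n\le\Delta_n\le24\,\Theta_n.$$

The proof is in Appendix A.1. The constants do not depend on $\phi$, so the risk measure may vary with $n$.

For the expectation, $\Theta_n=n^{-1/2}$, and cancellation reduces the bias to $O(1/n)$. No other spectral risk measure allows such a reduction.

**Theorem 8.** *Let $R$ be spectral and different from the expectation. There is $c>0$, depending only on $\phi$ and $\alpha$, such that for all $n\ge3$,*
$$c\,\Theta_n\le B_n\le24\,\Theta_n.$$

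The proof is in Appendix A.2.

### 4.3 Implications and Examples

Concavity gives $m(I)\ge(b-a)(1-\phi(a))/(1-a)$ and $m(I)/2\le(\mu-a)\phi'(a+)$. Therefore
$$2^{\ell(I)}\le\frac{2(1-a)\phi'(a+)}{1-\phi(a)}. \tag{7}$$

**Example 1 (CVaR).** Let $\tau\le\frac12$. Then $\omega(h)=\min\{1,h/\sqrt\tau\}$. Put $m:=\min\{1,\sqrt{\ln n/(n\tau)}\}$. The interval $[\tau(1-m),1]$ has mass $m$ and skew at least $\log_2(1/(\tau m))\ge\frac14\ln n$. Together with (6), this gives, uniformly in $\tau$,
$$\Delta_n\asymp\min\Big\{1,\sqrt{\frac{\ln n}{n\tau}}\Big\}.$$

**Example 2 (No logarithm).** Suppose that $\phi'$ is bounded above and away from zero, or that $\phi(t)=1-(1-t)^k$ with $k\ge1$. By (7) the skew is bounded, so $\Theta_n\asymp n^{-1/2}$. In particular, averaging CVaR with the expectation, with any fixed positive weight on the latter, removes the logarithm.

**Example 3 (Proportional hazards).** Let $\phi(t)=t^s$ with $0<s<1$. The median of $[a,b]$ is the $s$-power mean of $a$ and $b$. Superadditivity of this mean gives $\mu\ge a+2^{-1/s}(b-a)$, so $\ell(I)\le1/s$. Hence $\Theta_n\asymp n^{-\min\{s,1/2\}}$.

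**Example 4 (An intermediate rate).** Let $1-\phi(t)=(1-t)e^{-t/(1-t)}$. Here $\omega(h)\asymp h$, and the right side of (7) is $2+2/(1-a)$. Intervals of mass at least $n^{-1/2}$ therefore have skew $O(\ln\ln n)$. Conversely, for $s=4/\ln n$ and large $n$, the interval $[1-s,1]$ has mass $esn^{-1/4}$ and satisfies $\mu-a\le s^2$. Hence $\Theta_n\asymp\sqrt{\ln\ln n/n}$.

**Example 5 (Divergence balls).** Consider the largest expectation over absolutely continuous laws within a fixed divergence $\varrho>0$. For the $\chi^2$ divergence, $\phi(t)=\min\{1,t+\sqrt{\varrho t(1-t)}\}$. Then $\omega(h)\asymp h$, and Proposition 6 applies with $\tau=1/(1+\varrho)$. Thus $\Delta_n\asymp\sqrt{\ln n/n}$. For the Kullback–Leibler divergence, $\phi(t)\sim\varrho/\ln(1/t)$ as $t\to0$, and Theorem 5 gives $\Delta_n\asymp1/\ln n$.

## 5 Exchangeable Data

We now require (3) for all exchangeable sequences. Call $\beta\in(0,1)$ *attainable* if some sequence of such rules satisfies $\mathbb E(\beta-r(\hat\lambda))_+\to0$ on every regular i.i.d. instance. Define
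$$\Gamma(\beta):=\sup\{R(F):F\text{ is a finite mixture of laws on }[0,1]\text{ with risk at most }\beta\}.$$

**Proposition 9.** *The level $\beta$ is attainable if and only if $\Gamma(\beta)\le\alpha$.*

The proof is in Appendix A.3. It remains to evaluate $\Gamma$.

**Theorem 10.** *Let $0<\beta<1$.*

1. *Every $R$ satisfies $\Gamma(\beta)\le\beta(1+\ln(1/\beta))$. This bound equals the supremum of $\Gamma(\beta)$ over spectral risk measures.*
2. *For $\mathrm{CVaR}_\tau$,*
$$\Gamma(\beta)=\beta+\frac{\beta(1-\beta)(1-\tau)}{1-\tau\beta}.$$
3. *Let $R$ be spectral. Put $N:=\lfloor\log_2(1/\beta)\rfloor$ and $t_0:=1$, and define $t_k$ by $\phi(t_k)=2^{-k}$ for $k\ge1$. Then*
$$\tfrac12\beta\Lambda\le\Gamma(\beta)\le4\beta\Lambda,\qquad\Lambda:=\max\Big\{\sum_{k=0}^N2^k\phi(q_kt_k):\ q_k\ge0,\ \sum_{k=0}^Nq_k=1\Big\}.$$
*Moreover, $\Gamma(\beta)>\beta$ unless $R$ is the expectation.*
4. *If $R$ is a supremum of functionals $v\,\mathbb E+(1-v)\mathrm{CVaR}_\tau$ with $v\in[0,1]$, then $\Gamma(\beta)\le2\beta$.*

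The proof is in Appendix A.4.

**Example 6.** For $\mathrm{CVaR}_{0.1}$ and $\alpha=0.1$, the largest attainable level is about $0.054$. A rule which is valid under exchangeability must leave nearly half of the allowed risk unused on some i.i.d. instance, however large $n$ is.

**Example 7.** Let $\phi(t)=t^s$. For the spectral risk measure, $\Lambda=(N+1)^{1-s}$, so $\Gamma(\beta)/\beta$ is unbounded as $\beta\to0$. The smallest law invariant coherent risk measure with the same fundamental function is the positive translation equivariant Marcinkiewicz norm. Fröhlich and Williamson (2024, Section 4) show that it has the form in part 4, so its ratio is at most $2$. Yet under independence, the deficits of these two risk measures agree up to a factor $O(\sqrt{\ln n})$.

## 6 Conclusion

For spectral risk measures and independent data, the cost of conformal risk control depends on two features of the fundamental function. Its modulus determines how well the risk can be estimated, and its skew determines how much confidence the estimate needs. Under exchangeability alone, every spectral risk measure except the expectation has a cost which does not vanish.

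For general nonspectral risk measures, our bounds leave a factor $\sqrt{\ln n}$ open. We have not optimized the numerical constants or the dependence on $\alpha$ in Section 4.

## Appendix A. Proofs

### A.1 Proof of Theorem 7

**Upper bound.** Write $\Theta:=\Theta_n$. If $\beta<0$, the rule is valid and has deficit $\alpha<15\Theta$. So let $\beta\ge0$.

Let $\ell$ be the supremum of $\ell(I)$ over intervals with $m(I)>\Theta$, or $1$ if there are none. It is finite, since such intervals satisfy $\phi(\mu-a)\ge\Theta/2$. The definition of $\Theta$, inequality (6) and continuity of $\omega$ give $\omega(\sqrt{\ell/n})\le\Theta$.

If an interval has mass above $\Theta$, then shrinking it towards its left endpoint by the factor $2^{-\ell}$ at least halves its mass. By induction, for all $a\le b$ and $k\ge1$,
$$\phi\big(a+2^{-k\ell}(b-a)\big)-\phi(a)\le\max\big\{\Theta,\ 2^{-k}(\phi(b)-\phi(a))\big\}. \tag{8}$$

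Put $y_k:=\beta+8\sqrt k\,\Theta$ and $S^{(k)}:=S_{\lambda(y_k)}$. These functions increase with $k$, and $\lambda(y_k)=0$ for large $k$. Lemma 3 with $u=k\ell$ gives
$$\Pr(\hat\lambda<\lambda(y_k))\le e^{-3k\ell}\le2^{-k}2^{-k\ell}.$$
On the event $\lambda(y_{k+1})\le\hat\lambda<\lambda(y_k)$, we have $S_{\hat\lambda}\le S^{(k+1)}$. Hence, pointwise in $x$,
$$\mathbb ES_{\hat\lambda}\le S^{(1)}+\sum_{k\ge1}2^{-k}2^{-k\ell}\big(S^{(k+1)}-S^{(1)}\big)\le\sup_{k\ge1}\Big[S^{(1)}+2^{-k\ell}\big(S^{(k+1)}-S^{(1)}\big)\Big].$$
Apply $\phi$, use (8), and bound the supremum by a sum:
$$\phi(\mathbb ES_{\hat\lambda})\le\phi(S^{(1)})+\Theta+\sum_{k\ge1}2^{-k}\big(\phi(S^{(k+1)})-\phi(S^{(1)})\big)=\Theta+\sum_{k\ge1}2^{-k}\phi(S^{(k+1)}).$$
Now integrate over $x$. Since $\sum_{k\ge1}2^{-k}\sqrt{k+1}\le\sqrt3$, we obtain
$$R(L_{n+1}(\hat\lambda))\le\Theta+\sum_{k\ge1}2^{-k}y_{k+1}\le\beta+(1+8\sqrt3)\Theta\le\alpha.$$
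Thus the rule is valid. By Lemma 3 and (6), its deficit is at most $15\Theta+9\Theta$.

**Lower bound, step 1: two hard instances.** Suppose that $0<a<b\le1$, $\ell\ge1$ and $p<p'$ satisfy the following conditions, where $h:=\frac16\sqrt{\ell/n}$.

- **(C1)** $m':=\phi(b)-\phi(a)>0$, and $\phi(a+2^{-\ell}(b-a))-\phi(a)\ge m'/3$.
- **(C2)** $g:=\phi(p')-\phi(p)>0$ and $\sqrt{p'}-\sqrt p\le h$. The interval $[p,p']$ lies in $[0,a/2]$ or in $[2b,1/2]$.

Put $w:=\min\{m',g/2\}$ and $H:=w/m'\le1$. For $U$ uniform on $[0,1]$, define
$$3X_0:=1\{U<\theta\}+H\,1\{U<a\},\qquad3X_1:=1\{U<\theta\}+H\,1\{U<b\}+w,$$
where $\theta=p$ under $P$ and $\theta=p'$ under $Q$.

The points $\theta,a,b$ divide $[0,1]$ into four cells, and $(X_0,X_1)$ is a fixed function of the cell index. Only two cells change probability between $P$ and $Q$. Under $Q$, one has probability at least $p'$ and the other at least $p'/2$. Thus
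$$\mathrm{KL}(P\|Q)\le\chi^2(P\|Q)\le3(p'-p)^2/p'\le12h^2=\ell/(3n).$$
Since $2/3<\ln2$, we may use $q=2^{-\ell}/4$ in Lemma 4.

Comonotone additivity gives $3R(X_0)=\phi(\theta)+H\phi(a)$ and $3R(X_1)=3R(X_0)+2w$. As $2w\le g$, we have $R_P(X_1)\le R_Q(X_0)$.

Under $Q$, we have $3M\ge1\{U<p'\}+H1_A$ for an event $A$ with $\{U<a\}\subseteq A\subseteq\{U<b\}$ and probability $a+q(b-a)$. The events $A$ and $\{U<p'\}$ are nested. By (C1) and concavity,
$$3R_Q(M)-3R_Q(X_0)\ge H\big[\phi(a+q(b-a))-\phi(a)\big]\ge Hm'/12=w/12.$$
By Lemma 4, every valid rule therefore has deficit at least
$$\gamma\min\{m',g/2\}/144 \tag{9}$$
on one of the two instances.

**Step 2: choice of the parameters.** Let $I=[a_0,b]$ have positive mass, median $\mu$ and skew $\ell$. Define $a$ by $\phi(a)=\phi(a_0)+m(I)/4$. Then $m'=\frac34m(I)$ and $a+2^{-\ell}(b-a)\ge\mu$, which gives (C1). We also have $\phi(a)\ge\phi(b)/4$.

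Let $t$ attain $\omega(h)$. We distinguish two cases.

- If $\phi(t/2)\le4\phi(b)$, take $I':=[0,\min\{t,a\}/2]$. Here $\phi(a/2)\ge\phi(b)/8\ge\phi(t/2)/32$.
- If $\phi(t/2)>4\phi(b)$, then $t/2>4b$. Take $I':=[2b,t/2]$, whose mass is at least $\phi(t/2)-2\phi(b)\ge\phi(t/2)/2$.

In both cases $m(I')\ge\phi(t)/64$. Divide $I'$ into $\lceil\sqrt t/h\rceil\le2\max\{1,\sqrt t/h\}$ intervals $[p,p']$ with $\sqrt{p'}-\sqrt p\le h$. One of them satisfies (C2) with
$$g\ge\omega(h)/128\ge\omega(\sqrt{\ell/n})/768.$$
Insert this into (9) and take the supremum over $I$. $\blacksquare$

### A.2 Proof of Theorem 8

The upper bound follows from $B_n\le\Delta_n$. For the lower bound, fix a valid rule. Constants may depend on $\phi$ and $\alpha$. We first show that a suitable nonlinearity of $\phi$ forces the bias to be comparable to the deficit.

**A comparison.** Consider either instance from step 1 of Appendix A.1, with loss curves as in Lemma 4. Suppose that the interior of $J=[s,t]$ contains none of $a,b,p,p'$, and that
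$$\kappa:=\phi\big(\tfrac{s+t}2\big)-\tfrac12\big(\phi(s)+\phi(t)\big)>0.$$
The loss $L(\lambda)$ is nonincreasing in $U$ and takes a constant value $f(\lambda)$ on the interior of $J$. Hence $S_\lambda(x)\ge t$ if $f(\lambda)>x$, and $S_\lambda(x)\le s$ otherwise.

Fix $x$ and let $y:=\Pr(f(\hat\lambda)>x)$. Conditioning on whether this event occurs can only decrease the Jensen gap in (4). For fixed weights, the two-point Jensen gap of a concave function decreases when the two points move inwards. The integrand of (4) is therefore at least
$$\phi((1-y)s+yt)-(1-y)\phi(s)-y\phi(t)\ge2\kappa\min\{y,1-y\}.$$
Let $\lambda_0$ be a median of $\hat\lambda$. Integrating over $x$ gives $G\ge2\kappa\,\mathbb E|f(\hat\lambda)-f(\lambda_0)|$.

On each of the three segments of the loss curve, both $r$ and $f$ are affine, and $r$ decreases at most three times as fast as $f$. On the outer segments, this holds because $|Y_i-\alpha|\le\frac12\min\{\alpha,1-\alpha\}$. On the middle segment, $r$ drops by $2\gamma w/3$ and $f$ drops by at least $\gamma w/3$. Thus $\mathbb E|r(\hat\lambda)-r(\lambda_0)|\le3G/(2\kappa)$.

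Every integrable $W$ satisfies $\mathbb E(\mathbb EW-W)_+\le\mathbb E|W-z|$ for all real $z$. Together with (5), this gives
$$\mathbb E(\alpha-r(\hat\lambda))_+\le\Big(1+\frac3{2\kappa}\Big)\big(\alpha-\mathbb E\,r(\hat\lambda)\big). \tag{10}$$

Below, "piecewise affine" means with finitely many pieces.

**Case 1: $\phi$ is not piecewise affine.** Fix five disjoint closed intervals, on none of which $\phi$ is affine. Each has $\kappa>0$. For any choice of $a,b,p,p'$, one of them can serve as $J$. Combine (10) with the lower bound of Appendix A.1.

**Case 2: $\phi$ is piecewise affine and strictly increasing.** By Example 2, $\Theta_n\asymp n^{-1/2}$. Let $t_1\in(0,1)$ be the first kink. Choose
$$\ell=1,\quad a=t_1/4,\quad b=t_1/2,\quad p'=t_1/8,\quad\sqrt p=\sqrt{p'}\Big(1-\frac1{6\sqrt n}\Big).$$
Conditions (C1) and (C2) hold, and $g\ge cn^{-1/2}$. Apply (9) and (10) with $J=[t_1/2,1]$.

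**Case 3: $\phi$ is piecewise affine and first reaches $1$ at $\tau<1$.** This case includes CVaR. By (6), it suffices to prove a lower bound of order $\sqrt{\ln n/n}$.

Let $p':=\tau/4$ and $\sqrt p:=\sqrt{p'}(1-\frac15\sqrt{\ln n/n})$. For $\theta\in\{p,p'\}$, put
$$Y(z):=x_0+\gamma1\{U<\theta\}+\gamma1\{U<z\},\qquad x_0:=\alpha-\gamma-\tfrac\gamma2\big(\phi(p)+\phi(p')\big).$$
These variables lie in $[0,1]$. As $\lambda$ decreases from $1$ to $0$, let the loss pass through three stages:

1. $sY(\tau/2)$, with $s$ increasing from $0$ to $1$;
2. $Y(z)$, with $z$ increasing from $\tau/2$ to $1$;
3. $\max\{Y(1),y\}$, with $y$ increasing from $x_0+\gamma$ to $1$.

Both instances are regular. The risk $r_*$ of $Y(1)$ equals $\alpha-\delta$ for $\theta=p$ and $\alpha+\delta$ for $\theta=p'$, where
$$\delta:=\tfrac\gamma2\big(\phi(p')-\phi(p)\big)\ge c\sqrt{\ln n/n}.$$

A loss curve reveals only $1\{U<\theta\}$ and $\max\{U,\tau/2\}$. As in Appendix A.1, the relative entropy of the sample under $p$ with respect to $p'$ is at most $12n(\sqrt{p'}-\sqrt p)^2\le\frac18\ln n$.

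Let $B$ be the larger of the two biases, and write $S:=S_{\hat\lambda}(x)$. If $\sigma>0$ is the last nonzero slope of $\phi$, then $\phi(t)-\sigma\min\{t,\tau\}$ is concave. By (4) and (5), both instances therefore satisfy
$$B\ge\sigma\int_0^1\big[\min\{\mathbb ES,\tau\}-\mathbb E\min\{S,\tau\}\big]dx=\sigma\int_0^1\min\big\{\mathbb E(S-\tau)_+,\ \mathbb E(\tau-S)_+\big\}\,dx. \tag{11}$$
Let $A$ be the event that $\hat\lambda$ lies in stage 3.

Suppose first that $\Pr(A)\le\frac12$ under $\theta=p$, and work in that instance. For $x\ge x_0+\gamma$, either $S=1$ or $S\le\tau/4$, and the latter holds outside $A$. The last integrand in (11) is then at least $\frac38\tau(1-\tau)\Pr(S=1)$. Moreover,
$$r(\hat\lambda)-r_*\le\int_{x_0+\gamma}^11\{S=1\}\,dx.$$
Hence $\delta-B\le\mathbb E\,r(\hat\lambda)-r_*\le CB$ for a constant $C$, which proves the claim.

Otherwise, the data processing bound from Lemma 4 gives $\Pr(A)\ge n^{-1/4}/4$ under $\theta=p'$. Work in that instance, and let $x\in[x_0,x_0+\gamma)$. In the three stages we have $S\le\tau/2$, $S=z$ and $S=1$, respectively. Since $\phi(z)\ge\min\{1,z/\tau\}$, in every stage
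$$r_*-r(\hat\lambda)\le\tfrac2\tau(\tau-S)_+.$$
By (5), the left side has expectation at least $\delta$. So $\mathbb E(\tau-S)_+\ge\tau\delta/2$. Also, $\mathbb E(S-\tau)_+\ge(1-\tau)\Pr(A)$. Now (11) gives
$$B\ge\sigma\gamma\min\big\{(1-\tau)n^{-1/4}/4,\ \tau\delta/2\big\}\ge c\sqrt{\ln n/n}.\qquad\blacksquare$$

### A.3 Proof of Proposition 9

Suppose that $\Gamma(\beta)\le\alpha$. We use the symmetrization argument of Angelopoulos et al. (2024). Let $\hat\lambda$ be the least $\lambda$ at which the empirical law of $L_1(\lambda),\dots,L_n(\lambda),1$ has risk at most $\beta$, or $1$ if there is none. Define $\lambda'$ in the same way, with $L_{n+1}(\lambda)$ in place of the last entry.

Then $\lambda'\le\hat\lambda$, and $\lambda'$ is symmetric in the $n+1$ curves. By exchangeability, the law of $L_{n+1}(\lambda')$ is a mixture of empirical laws with risk at most $\beta$. Its survival function is an $L^1$ limit of finite such mixtures, and $R$ is continuous under these limits by Lemma 1. Hence
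$$R(L_{n+1}(\hat\lambda))\le R(L_{n+1}(\lambda'))\le\Gamma(\beta)\le\alpha.$$
The added entry raises $\hat r$ by at most $\phi(1/n)$, so $\hat\lambda\le\hat\lambda_{\beta-\phi(1/n)}$. On regular i.i.d. instances, Lemma 3 gives $\mathbb E(\beta-r(\hat\lambda))_+\le10\,\omega(n^{-1/2})\to0$.

Conversely, let $\beta$ be attainable. Let $F$ be a finite mixture of the laws of variables $X_j$ with $R(X_j)\le\beta$. Let instance $j$ interpolate linearly between $1,X_j,0$ at $\lambda=0,\frac12,1$, and fix $s\in(0,1)$.

On each instance, $r(\hat\lambda)\ge s\beta$ with probability tending to one. On this event, the test loss is at least $s$ times the test copy of $X_j$. Now draw $j$ with the mixture weights and sample all curves from instance $j$. The resulting sequence is exchangeable. By (1) and concavity of each $Z$, its marginal risk is at least $(1-o(1))\,sR(F)$. Letting $n\to\infty$ and then $s\uparrow1$ gives $R(F)\le\alpha$. $\blacksquare$

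### A.4 Proof of Theorem 10

Call a law on $[0,1]$ *acceptable* if its risk is at most $\beta$. Write $\bar S$ for the survival function of a finite mixture of acceptable laws.

**Part 1.** Since $X\ge x1\{X>x\}$, an acceptable law satisfies $\phi(S(x))\le\beta/x$. As $\phi$ is nondecreasing, $\bar S$ satisfies the same bound. By (1), the mixture has risk at most
$$\int_0^1\min\{1,\beta/x\}\,dx=\beta(1+\ln(1/\beta)).$$

For sharpness, let $\phi(t)=t^s$ and $\beta=x_1<\dots<x_k=1$. Mix the acceptable laws $x_j\,\mathrm{Ber}((\beta/x_j)^{1/s})$ with equal weights. Then $\phi(\bar S(x))\ge k^{-s}\beta/x_j$ for $x<x_j$. Let $s\to0$ and then refine the partition.

**Part 2.** We use the formula $\mathrm{CVaR}_\tau(X)=\min_z\{z+\mathbb E(X-z)_+/\tau\}$ of Rockafellar and Uryasev (2000). Put $q:=(1-\tau)/(1-\tau\beta)$ and $t:=q\beta$, so that $\beta-t=\tau\beta(1-t)$.

Let $X$ be acceptable, with minimizer $z\in[0,\beta]$. Then $\mathbb E(X-z)_+\le\tau(\beta-z)$. If $z\ge t$, we get
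$$\mathbb E(X-t)_+\le z-t+\tau(\beta-z)\le\beta-t.$$
If $z<t$, then $X\le1$ gives
$$\mathbb E(X-t)_+\le\frac{1-t}{1-z}\,\tau(\beta-z)\le\tau\beta(1-t).$$
The two bounds coincide and are preserved by mixing. Hence $\Gamma(\beta)\le t+\beta(1-t)$, which is the stated value.

For equality, mix $\mathrm{Ber}(\tau\beta)$ and the constant $\beta$ with weights $q$ and $1-q$. The result is positive with probability exactly $\tau$, and its CVaR is $\beta+(1-\beta)q\beta$.

**Part 3.** The argument compares the Lorentz norm with an Orlicz modular, a classical idea (Lorentz, 1961).

For the lower bound, mix the acceptable laws $\beta2^k\mathrm{Ber}(t_k)$ with weights $q_k$. Then $\bar S\ge q_kt_k$ on $[\beta2^{k-1},\beta2^k)$. Integrating gives $\Gamma(\beta)\ge\beta\Lambda/2$.

For the upper bound, take an acceptable law and put $s_k:=S(\beta2^{k+1})$. Integrating over the intervals $[\beta2^k,\beta2^{k+1}]$ gives $\sum_{k=0}^N2^k\phi(s_k)\le1$. Thus $s_k\le t_k$, and concavity yields $s_k/t_k\le2^k\phi(s_k)$. So $\sum_ks_k/t_k\le1$. This linear constraint is preserved by mixing. Consequently,
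$$\int_0^1\phi(\bar S(x))\,dx\le2\beta+\sum_{k=0}^N\beta2^{k+1}\phi\big(\bar S(\beta2^{k+1})\big)\le2\beta+2\beta\Lambda\le4\beta\Lambda,$$
where we used $\Lambda\ge1$.

If $\phi$ is not the identity, at most one $t\in(0,1)$ makes it affine on both $[0,t]$ and $[t,1]$. Choose any other $t$ with $\beta\le\phi(t)<1$. Mix the constant $\beta$ and $(\beta/\phi(t))\mathrm{Ber}(t)$ with equal weights. Both have risk $\beta$, and Jensen's inequality in (1) is strict on $[0,\beta)$ or on $[\beta,\beta/\phi(t))$. Hence $\Gamma(\beta)>\beta$.

**Part 4.** Fix one of the functionals in the supremum. The case $v=1$ is immediate, so let $v<1$ and $t:=\beta/(1-v)$. For acceptable $X$, the minimizer in the formula for CVaR can be chosen with $0\le z\le\mathrm{CVaR}_\tau(X)\le t$. Thus $\mathbb E(X-t)_+/\tau\le\mathrm{CVaR}_\tau(X)$, and
$$v\,\mathbb EX+(1-v)\,\mathbb E(X-t)_+/\tau\le\beta.$$
This constraint is preserved by mixing. The value of the functional on any mixture is therefore at most $\beta+(1-v)t=2\beta$. $\blacksquare$
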